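# Almost k-Connected Spanning Subgraphs at Twice the Optimal Weight for k = o(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum-weight k-vertex-connected spanning subgraph problem in undirected graphs with n vertices and arbitrary nonnegative edge weights. Let OPT be the optimal weight. Khuller and Raghavachari obtained connectivity ⌈k/2⌉ at weight 2·OPT, and asked whether the factor 2 can be achieved with connectivity k. We give deterministic polynomial-time algorithms with the following guarantees, where 0 < ε, δ ≤ 1 and C is a large absolute constant.

1. If n ≥ Ck/ε⁷, connectivity ⌊(1−ε)k⌋ is obtained at weight at most 2·OPT.

2. For every n, connectivity k − ⌊Ck√(k/(ε⁵n))⌋ is obtained at weight at most (2+ε)·OPT.

3. If some spanning subgraph of connectivity at least (1+δ)k weighs at most L·OPT, where L ≥ 1, and n ≥ CL²k/(δ²ε⁷), then connectivity k is obtained at weight at most (2+ε)·OPT.

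## 1 Introduction

A network survives any k−1 site failures exactly when it is k-vertex-connected. We are given a simple k-vertex-connected graph G = (V,E) on n vertices with a nonnegative weight function w on its edges, and we seek the lightest spanning subgraph with the same property. The problem is NP-hard. Throughout, connectivity means vertex connectivity.

Khuller and Raghavachari [15] approached the problem through a set R of k *roots*. Using an algorithm of Frank and Tardos [11], they joined every vertex to R by k disjoint paths at weight at most 2·OPT. Under the triangle inequality a light clique on R completes the solution, giving the ratio 2 + 2(k−1)/n. For arbitrary weights they proved that the rooted subgraph is ⌈k/2⌉-connected. They left open whether the ratio 2 is attainable with full connectivity.

That ratio is known for k ≤ 3 [1]. Cheriyan and Végh [5] obtained the ratio 6 for n ≥ k⁴, and Fukunaga, Nutov and Ravi [12] extended it to n ≥ k³. Nutov [17] obtained 4+ε for n ≥ k^{Θ(1/ε)}. Belgi and Nutov [2] recently gave the first constant ratio, 23, for all n and k.

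For edge connectivity, giving up a little connectivity is known to save much weight. Hershkowitz, Klein and Zenklusen [13] find a (k−10)-edge-connected subgraph no heavier than an optimal k-edge-connected one, and the loss was reduced in [16, 18]. For vertex connectivity and large k, to our knowledge, the connectivity obtainable at weight 2·OPT has remained about k/2.

### 1.1 Our results

We raise the fraction 1/2 to 1−o(1) for growing k = o(n). Let τ ≤ OPT be the value of the standard linear relaxation, defined in Section 2.

**Theorem 1.1** *There is an absolute constant c for which the following holds. Given 0 < ε ≤ 1, a deterministic polynomial-time algorithm finds a spanning subgraph of weight at most (2+ε)τ and connectivity at least*

$$k-\left\lfloor c\,k\sqrt{\frac{k}{\varepsilon^5 n}}\right\rfloor .$$

**Corollary 1.2** *If n ≥ 4c²k/ε⁷, a ⌊(1−ε)k⌋-connected spanning subgraph of weight at most 2τ can be found in polynomial time.*

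No connectivity need be lost if a somewhat higher connectivity is available at bounded cost.

**Corollary 1.3** *Let 0 < δ ≤ 1 ≤ L. Suppose that G has a spanning subgraph of connectivity at least (1+δ)k and weight at most L·OPT. If n ≥ 9c²L²k/(δ²ε⁷), a k-connected spanning subgraph of weight at most (2+4ε)·OPT can be found in polynomial time.*

The loss in Theorem 1.1 also vanishes when n > c²k³/ε⁵. Our main concern is n linear in k, where the results of [5, 12, 17] do not apply.

These results do not settle the question of [15]. In the linear range we either lose some connectivity or make the assumption of Corollary 1.3. The constant c is large, and nothing is obtained when n/k is a small constant.

The algorithm first looks for a root set that can be made highly connected at little cost. Such a set need not exist: in a long cycle of thickness k/2, half of the paths between two roots may have to run around the cycle. However, each failed attempt exposes a cut of small value with two large sides. From these cuts we extract two cheap pieces that together cannot be split by much fewer than k vertices. The central step is that *both* pieces can serve as roots at total weight close to 2τ, whereas rooting at each separately would cost 4τ.

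This step builds on the pivot method of Belgi and Nutov [2]. They showed that the constraints comparable with one cut define an integral polytope, and that equality on that cut enforces the constraints crossing it. Our cut need not be tight, and we use the two root sets to absorb its slack.

## 2 Preliminaries

A *pair* (A,B) consists of two disjoint vertex sets. Its *separator* is Γ(A,B) = V−A−B, written Γ when the pair is clear. A pair is a *cut* if A and B are nonempty. A cut *splits* a set R if R meets both A and B. An edge set H *misses* the cut if it has no edge between A and B. Thus, for ℓ < n, the graph (V,H) is ℓ-connected if and only if H misses no cut with |Γ| < ℓ.

For a nonnegative vector z on E, let z(A,B) be its sum over the edges between A and B. Put

$$\kappa_z(A,B)=|\Gamma(A,B)|+z(A,B),\qquad w(z)=\sum_{e} w(e)z_e .$$

Maximum-flow computations minimize κ_z in polynomial time, also when given vertices must belong to, or stay out of, either side.

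The relaxation of Frank and Jordán [10] is

$$\tau=\min\{w(x):\ 0\le x\le 1,\ \ \kappa_x(A,B)\ge k\text{ for every cut }(A,B)\}.$$

The incidence vector of every k-connected spanning subgraph is feasible. We fix an optimal solution x.

**Theorem 2.1 (Belgi and Nutov [2])** *For all n > k and all nonnegative weights, a k-connected spanning subgraph of weight at most 23τ can be found in polynomial time.*

We may therefore assume τ > 0. We use this theorem to pay for small repairs.

**Lemma 2.2** *Let 1 ≤ ℓ ≤ k, H ⊆ E and z ≥ 0. Suppose κ_z ≥ ℓ on every cut missed by H. Then H can be extended in polynomial time to an ℓ-connected spanning subgraph of weight at most w(H) + 23w(z).*

*Proof:* We argue as in [2]. Let z′ equal 1 on H and min(1,z) elsewhere. Suppose some cut has κ_{z′} < ℓ, and choose one with the largest separator.

If an edge with z′ = 1 crosses this cut, then |Γ| ≤ ℓ−2, so one side has at least two vertices. Moving the end of the edge on that side into Γ does not increase κ_{z′}, contrary to the choice of the cut. Otherwise H misses the cut and z′ = z on the crossing edges, contrary to the hypothesis.

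Hence z′ is feasible for connectivity ℓ. Set the weights of H to zero and apply Theorem 2.1 with ℓ in place of k. ∎

We fix integers N ≥ 5 and 1 ≤ s ≤ k such that

$$n\ \ge\ 30000\,N^5k^3/s^2. \tag{1}$$

The target connectivity is ℓ = k−s+1, and the weight will be (2+O(1/N))τ. We also put

$$t=\lceil Nk/s\rceil\le 2Nk/s,\qquad K=18Nk .$$

## 3 One Root Set

### 3.1 Basic technique

We need the procedure of Khuller and Raghavachari with its weight measured against τ.

**Proposition 3.1** *Given R ⊆ V with |R| = k, we can find in polynomial time an edge set H with w(H) ≤ 2τ such that every cut missed by H has at least k−|Γ| vertices of R on each side.*

*Proof:* Replace each edge by two opposite arcs of the same weight. Write y(A→B) for the sum of y over the arcs from A to B. Consider 0 ≤ y ≤ 1 together with

$$y(A\to B)\ \ge\ k-|\Gamma(A,B)|-|A\cap R|\qquad\text{for all pairs with }A\ne\emptyset .$$

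This is the polytope for rooted k-connectivity to a new vertex joined to R. It is integral, and we can optimize over it in polynomial time [9, 11].

Copying x to both arcs of each edge gives a feasible point, since the right side is at most 0 when B is empty. Let H consist of the edges underlying an integral optimum. For a cut missed by H, the inequalities for (A,B) and (B,A) give the claim. ∎

### 3.2 Light fans

Let Q ⊆ V with |Q| ≥ 2, and let v ∈ Q. A *fan* from v is a set of k edge-disjoint paths from v to Q−v whose internal vertices are all distinct and lie outside Q. Several paths may end at the same vertex. A lightest fan F(v,Q) can be found by a minimum-cost flow computation.

The following bound is due to Chuzhoy and Khanna [6]. We recall the proof of Chekuri and Korula [4].

**Lemma 3.2** $\sum_{v\in Q}w(F(v,Q))\le 46\tau$.

*Proof:* Take a k-connected spanning subgraph J with w(J) ≤ 23τ. Subdivide each edge of J with both ends in Q, sharing its weight between the halves. Any two vertices of Q are joined by k paths that share no edge and no vertex outside Q.

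By the reduction lemma of Hind and Oellermann [14], any edge with both ends outside Q can be either deleted or contracted so that this property is kept. Repeat until no such edge remains. Every v ∈ Q then has at least k neighbors outside Q, each adjacent to another vertex of Q.

Undoing the contractions gives edge-disjoint trees that share only vertices of Q. Each tree contains at least two vertices of Q, all as leaves, and each v ∈ Q lies in at least k trees. Order the vertices of Q in each tree cyclically by a depth-first traversal, and assign to each its path to the next. Every vertex of Q receives a fan, and every edge is used at most twice. ∎

### 3.3 A solution or a balanced cut

We now average fans over sets Q that usually avoid a given separator. A similar device appears in [7].

**Lemma 3.3** *Given W ⊆ V with |W| ≥ n/(2N), we can find in polynomial time one of the following:*

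*(a) an ℓ-connected spanning subgraph of weight at most (2+2139/N)τ;*

*(b) a cut (A,B) with |Γ| < k and x(A,B) < Nk that has at least |W|/(4t) − k vertices of W on each side.*

*Proof:* Choose a prime p with |W|/2 ≤ p ≤ |W|, and identify p vertices of W with ℤ_p. By (1), p ≥ max(t,k). Consider the p(p−1) progressions

$$Q_{a,d}=\{a,\ a+d,\ \ldots,\ a+(t-1)d\},\qquad a,d\in\mathbb Z_p,\ d\ne0,$$

counted with multiplicity. Each v ∈ ℤ_p lies in t(p−1) of them. Let z_v be the average of the incidence vectors of F(v,Q) over the progressions Q containing v.

By Lemma 3.2, the average of w(z_v) over v is at most 46τ/t. Let R consist of the k vertices with the smallest w(z_v), and put

$$z=\frac{x}{N}+\frac2s\sum_{v\in R}z_v .$$

Then w(z) ≤ τ/N + 92kτ/(st) ≤ 93τ/N.

Compute H from R by Proposition 3.1. Minimize κ_z over the cuts missed by H, by giving the edges of H infinite capacity. If no such cut has κ_z < ℓ, then Lemma 2.2 gives (a).

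Otherwise we obtain a cut (A,B) missed by H with κ_z(A,B) < ℓ. Then |Γ| ≤ k−s and x(A,B) < Nk. By Proposition 3.1, each side contains at least s vertices of R.

Suppose that one side, say B, contains fewer than |W|/(4t) − k vertices of W. Then Y = (B∪Γ) ∩ ℤ_p has fewer than p/(2t) vertices. Fix v ∈ B∩R and choose a random progression through v. Each of its other terms is uniform on ℤ_p−v. The probability that one of them lies in Y is therefore at most

$$\frac{(t-1)|Y|}{p-1}\le\frac{t|Y|}{p}\le\frac12 .$$

If none does, all k paths of the fan end in A. At most |Γ| of them meet Γ, and each of the others contains an edge between A and B. Hence z_v(A,B) ≥ (k−|Γ|)/2.

Summing over v ∈ B∩R gives z(A,B) ≥ k−|Γ|, which contradicts κ_z(A,B) < ℓ. So the cut satisfies (b). ∎

## 4 Two Root Sets

For disjoint sets R₁ and R₂, define

$$\lambda(R_1,R_2)=\min\{\kappa_x(A,B):\ (A,B)\text{ a pair with }B\cap R_1=A\cap R_2=\emptyset\}.$$

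The separator in this minimum may contain roots.

**Theorem 4.1** *Let (S,T) be a cut with κ_x(S,T) ≤ K. Let R₁ ⊆ S and R₂ ⊆ T each have at least 2K vertices, and suppose that*

$$\lambda(R_1,R_2)\ \ge\ \kappa_x(S,T)-s/N .$$

*Then we can find in polynomial time an edge set H of weight at most (2+8/N)τ such that every cut missed by H with |Γ| < ℓ splits both R₁ and R₂.*

### 4.1 The linear program

Put U = Γ(S,T). Each edge uv has two variables y(u,v) and y(v,u) in [0,1]. For an edge between S and T, the two are identified and count as one variable. There are two further variables μ₁, μ₂ in [0,K]. Write

$$d(A,B)=|\Gamma(A,B)|+y(A\to B).$$

The constraints fall into three blocks. In each block, (A,B) ranges over pairs with A ≠ ∅.

* **Block S.** For A ⊆ S and B ⊇ T, require d(A,B) ≥ k. If also B∩R₁ = ∅, require d(A,B) ≥ μ₁.
* **Block T.** For A ⊆ T and B ⊇ S, require d(A,B) ≥ k. If also B∩R₂ = ∅, require d(A,B) ≥ μ₂.
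* **Block U.** For A ⊆ U, require d(A,B) ≥ k.

Call the resulting polytope Π. It contains the point

$$y(u,v)=y(v,u)=x_{uv},\qquad \mu_1=\mu_2=\lambda(R_1,R_2). \tag{2}$$

Indeed, the constraints involving μ₁ or μ₂ hold by the definition of λ. The others hold by the feasibility of x when B ≠ ∅. The case B = ∅ occurs only in block U, and then Γ ⊇ S has at least k vertices.

**Lemma 4.2** *The polytope Π is integral.*

*Proof:* We use the uncrossing method of Edmonds and Giles [8]. It suffices to show that every integer objective has an integer minimum over Π.

Denote a constraint by (A,B,j), where j = 1 if it involves μ₁ or μ₂, and j = 0 otherwise. Within a block, write (A,B,j) ≤ (A′,B′,j′) if A ⊆ A′, B ⊇ B′ and j ≤ j′.

Two constraints with A∩A′ ≠ ∅ lie in the same block. So do their meet and join,

$$(A\cap A',\ B\cup B',\ \min(j,j'))\qquad\text{and}\qquad(A\cup A',\ B\cap B',\ \max(j,j')).$$

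Passing to the meet and join preserves the sum of the separator sizes and the sum of the right sides. It does not increase the total coefficient of any variable y(u,v).

Take an optimal dual solution, with multipliers π on these constraints. By the preceding observation, moving equal amounts from two such constraints to their meet and join keeps it optimal, after the multipliers of the variable bounds are adjusted. This move also preserves Σπ.

Among the optimal solutions with this value of Σπ, choose one maximizing Σπρ², where ρ(A,B,j) = |A|−|B|+j. The function ρ is strictly monotone, and its sum is preserved by passing to the meet and join. Uncrossing two incomparable constraints would therefore increase Σπρ². Hence any two constraints in the support with A∩A′ ≠ ∅ are comparable.

Keeping only the support and the variable bounds does not change the minimum. We may also discard the constraints with j = 1 and |Γ| ≥ K, since the bounds imply them. In each remaining constraint with j = 1, the set A contains more than half of the corresponding R_i. So within a block these constraints form a chain.

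Now build a tree with one node for each remaining constraint and an extra node o. The constraints above a given one form a chain. Let its parent be the least of them, or o if there is none. Identify each constraint with the edge to its parent. Direct these edges toward o in blocks S and U, and away from o in block T.

We claim that the constraints containing any one variable form a directed path.

* For an edge uv not between S and T, the constraints containing y(u,v) are those with u ∈ A and v ∈ B. They form a chain, and every constraint between two of them is also one of them.
* For an edge between S and T, there is such a chain in block S and another in block T. Each is empty or extends up to o, because B always contains the opposite side. Together they form a directed path.
* The constraints containing μ_i form a chain that is empty or extends up to o.

Up to the signs of the columns of μ₁ and μ₂, the constraint matrix is thus a network matrix, and so it is totally unimodular. The right sides and bounds are integers, so the minimum is an integer. ∎

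### 4.2 Proof of correctness

*Proof of Theorem 4.1:* Let w(y) be the weighted sum of the edge variables, and put

$$\Delta=\bigl(d(S,T)-\mu_1\bigr)+\bigl(d(S,T)-\mu_2\bigr).$$

Since d(S,T) = d(T,S), both terms are nonnegative on Π.

Find a vertex of Π minimizing w(y) + (4τ/s)Δ. The constraints can be separated by minimum-cut computations, so this takes polynomial time. The vertex is integral by Lemma 4.2. At the point (2) we have w(y) ≤ 2τ and Δ ≤ 2s/N. The vertex therefore satisfies

$$w(y)+\frac{4\tau}{s}\,\Delta\ \le\ \Bigl(2+\frac8N\Bigr)\tau\ <\ 4\tau .$$

Thus Δ ≤ s−1. Let H be the set of edges having a variable equal to 1. Its weight is as claimed.

Let (A,B) be a cut missed by H with |Γ| < ℓ, and suppose that it does not split both root sets. By symmetry, assume B∩R₁ = ∅. Since |R₁| > |Γ|, we have A∩S ≠ ∅.

We may also assume B∩T ≠ ∅. To see this, suppose B∩T = ∅. Then B∩R₂ = ∅, and so A∩T ≠ ∅. Moreover B is not contained in U, since otherwise the constraint for (B,A) in block U would give |Γ| ≥ k. Hence B∩S ≠ ∅. Exchanging (S,R₁) with (T,R₂) now gives all three assumptions.

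The constraints of blocks S and T give

$$d(A\cap S,\ B\cup T)\ge\mu_1,\qquad d(B\cap T,\ A\cup S)\ge k .$$

The separators of these two pairs have total size |Γ| + |U|. Since H has no edge between A and B, every edge counted by the first pair joins A∩S to T. Likewise, every edge counted by the second joins B∩T to S−A. These are distinct edges between S and T. Adding the two inequalities, we get

$$\mu_1+k\ \le\ |\Gamma|+d(S,T).$$

Therefore |Γ| ≥ k−Δ ≥ ℓ, a contradiction. ∎

## 5 Choosing the Roots

We measure the boundary of a vertex set P by

$$b(P)=\sum_{v\notin P}\min\{1,\ x(v,P)\},\qquad \operatorname{ex}(P)=b(P)-k .$$

Observe that b(P) = κ_x(P,B) for B = {v ∉ P : x(v,P) < 1}. If 1 ≤ |P| ≤ n−k, then either (P,B) is a cut or its separator is V−P. In both cases ex(P) ≥ 0.

Two disjoint sets P₁ and P₂ are *apart* if x(v,P₂) ≤ 1 for all v ∈ P₁, and x(v,P₁) ≤ 1 for all v ∈ P₂. This property passes to subsets. A set P is *ample* if

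$$|P|\ \ge\ NK\bigl(1+4\operatorname{ex}(P)/s\bigr).$$

Let x_P agree with x on the edges having an end in P, and be zero elsewhere.

### 5.1 The algorithm

1. Start with the single *cell* V. While there are fewer than N cells, apply Lemma 3.3 to a largest cell W. In case (a), return the subgraph found. In case (b), replace W by the cells W∩A and W∩B.

2. Choose two cells P₁, P₂ with b(P_i) ≤ 9Nk and w(x_{P_i}) ≤ 8τ/N. Simultaneously delete from each the vertices v that have x(v,P) > 1 for the other cell P. Fix z = 2x_{P₁∪P₂}.

3. While some cut (A,B) with κ_z(A,B) < ℓ splits both P₁ and P₂, replace one P_i by an ample set P_i∩A or P_i∩B, as in Lemma 5.2.

4. Set R_i = P_i. Find a pair (S,T) attaining λ(R₁,R₂), and replace R₁ by R₁∩S and R₂ by R₂∩T. Repeat until a replacement decreases λ by at most s/N.

5. Apply Theorem 4.1 to the last pair (S,T) and the resulting sets R₁, R₂. Extend its output H by Lemma 2.2, using z.

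Choosing a cheap region among many is also the idea behind [17]. Step 3 resembles the well-linked decompositions of [3].

### 5.2 Proof of correctness

Each split in Step 1 discards fewer than k vertices. In total at most Nk ≤ n/2 vertices are discarded. A largest cell therefore has at least n/(2N) vertices, as Lemma 3.3 requires. Assume from now on that Step 1 produces N cells.

**Lemma 5.1** *Step 2 can be carried out. The resulting sets are ample and apart, and b(P_i) ≤ K.*

*Proof:* Every edge between two cells crosses a cut found in Step 1. These edges therefore have total x-value at most N²k. Hence fewer than N/4 cells send x-value more than 8Nk to the other cells. Also Σ_P w(x_P) ≤ 2τ, so fewer than N/4 cells have w(x_P) > 8τ/N.

At least two cells are of neither kind. Allowing for the discarded vertices, they have b(P) ≤ 9Nk.

The deletions make these two cells apart. Each loses at most 9Nk vertices, because a deleted vertex contributes 1 to the boundary of the other cell. Deleting a vertex raises b by at most 1, so afterwards b(P_i) ≤ K. Finally, Lemma 3.3(b) and (1) give

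$$|P_i|\ \ge\ \frac{n}{8Nt}-10Nk\ \ge\ \frac{1875N^3k^2}{s}-10Nk\ \ge\ \frac{1620N^3k^2}{s}=\frac{5NK^2}{s}.$$

Since s ≤ K and ex(P_i) ≤ K, the set P_i is ample. ∎

**Lemma 5.2** *Let P₁, P₂ be the current sets in Step 3, ample and apart. Let (A,B) be a cut with κ_z(A,B) < ℓ that splits both. Then, for some i, one of the sets P_i∩A and P_i∩B is ample and has boundary at most b(P_i).*

*Proof:* Let δ_i(v) be the contribution of a vertex v to b(P_i∩A) + b(P_i∩B) − b(P_i).

If v ∈ A, then δ_i(v) ≤ x(v, P_i∩B). If v ∈ B, then δ_i(v) ≤ x(v, P_i∩A). Summed over i and over v ∈ A∪B, these bounds count each crossing edge once for each of its ends in P₁∪P₂. Their total is thus at most z(A,B).

Now let v ∈ Γ. If v lies in neither set, then δ₁(v) and δ₂(v) are each at most 1. If v ∈ P₁, then δ₁(v) ≤ 2, and δ₂(v) ≤ 0 because x(v,P₂) ≤ 1. The case v ∈ P₂ is symmetric. So δ₁(v) + δ₂(v) ≤ 2.

We have |Γ| ≤ k−s and |Γ| + z(A,B) < k. Therefore

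$$\sum_{i=1}^2\bigl[\operatorname{ex}(P_i\cap A)+\operatorname{ex}(P_i\cap B)-\operatorname{ex}(P_i)\bigr]\ \le\ 2|\Gamma|+z(A,B)-2k\ <\ -s .$$

One of the two sets, say P, thus satisfies

$$\operatorname{ex}(P\cap A)+\operatorname{ex}(P\cap B)\ \le\ \operatorname{ex}(P)-s/2 .$$

Both parts are nonempty and avoid the other set from Step 2, which has at least k vertices. So both terms on the left are nonnegative, and neither part has a larger boundary than P.

Put φ(X) = |X| − NK(1 + 4ex(X)/s). Fewer than k vertices of P lie in Γ, so

$$\varphi(P\cap A)+\varphi(P\cap B)\ \ge\ \varphi(P)-k-NK+2NK\ \ge\ 0 .$$

One of the two parts is therefore ample. ∎

Each iteration shrinks one of the sets, so Step 3 terminates. At its end the sets are ample, b(P_i) ≤ K, and

$$\kappa_z(A,B)\ge\ell\quad\text{for every cut that splits both }P_1\text{ and }P_2. \tag{3}$$

**Lemma 5.3** *Step 4 terminates, and its output satisfies the hypotheses of Theorem 4.1.*

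*Proof:* Let h = min(ex(P₁), ex(P₂)). The pairs defining b(P₁) and b(P₂), the second reversed, show that initially λ ≤ k+h ≤ K. Shrinking the root sets cannot increase λ. A round removes from each R_i only vertices of Γ(S,T), hence at most K vertices.

By ampleness, |P_i| ≥ 3K + NKh/s. So after each of the first ⌊Nh/s⌋+1 rounds we still have |R_i| ≥ 2K. While this holds, every minimizing pair has two nonempty sides, and so λ ≥ k.

If all these rounds decreased λ by more than s/N, then λ would fall below k. One of them is therefore the last. After it, R₁ ⊆ S, R₂ ⊆ T and κ_x(S,T) ≤ K. The stopping rule is the remaining hypothesis. ∎

### 5.3 Performance analysis

**Theorem 5.4** *Under assumption (1), the algorithm returns a (k−s+1)-connected spanning subgraph of weight at most (2+2139/N)τ.*

*Proof:* If the algorithm stops in Step 1, this is Lemma 3.3(a).

Otherwise, consider a cut missed by H with |Γ| < ℓ. By Theorem 4.1 it splits R₁ and R₂, and hence it splits P₁ and P₂. By (3), it has κ_z ≥ ℓ. So Lemma 2.2 applies. Since w(z) ≤ 32τ/N, the output weighs at most

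$$(2+8/N)\tau+23\cdot32\,\tau/N=(2+744/N)\tau .\qquad\blacksquare$$

*Proof of Theorem 1.1:* Put c = (30000·2140⁵)^{1/2}, and take

$$N=\lceil 2139/\varepsilon\rceil\le 2140/\varepsilon,\qquad s=\Bigl\lfloor ck\sqrt{k/(\varepsilon^5n)}\Bigr\rfloor+1 .$$

If s > k, there is nothing to prove. Otherwise (1) holds, and Theorem 5.4 gives the result. ∎

*Proof of Corollary 1.2:* Let k′ = ⌊(1−ε/2)k⌋, which we may assume is positive. The vector (k′/k)x is feasible for connectivity k′. Theorem 1.1, applied to k′, gives weight at most (2+ε)(1−ε/2)τ ≤ 2τ. By the bound on n, the connectivity is at least k′ − ⌊εk/2⌋ ≥ ⌊(1−ε)k⌋. ∎

*Proof of Corollary 1.3:* Let γ = ε/L and k′ = k + ⌊γδk⌋ ≤ 2k. Combine the incidence vectors of an optimal solution and of the assumed subgraph with coefficients 1−γ and γ. The result is feasible for connectivity k′ and weighs at most (1+ε)·OPT.

Apply Theorem 1.1 to k′. The weight is at most (2+ε)(1+ε)·OPT ≤ (2+4ε)·OPT. The loss in connectivity is at most ⌊3ck√(k/(ε⁵n))⌋ ≤ ⌊γδk⌋, so the output is k-connected. ∎

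### 5.4 Running time

By (1), both N and t are at most n. Step 1 calls Lemma 3.3 fewer than N times, and each call computes at most n³ fans.

Step 3 has at most n iterations. In each, the cut is found by trying every choice of two vertices from P₁ and two from P₂, and forcing one from each set onto each side. Every round of Step 4 except the last removes a root, so there are at most n+1 rounds.

The remaining work consists of linear programs with minimum-cut separation and one application of Theorem 2.1. The running time is therefore polynomial in the input size, with an exponent independent of ε.

## 6 Conclusions

When n/k is large, weight 2·OPT buys almost all of the required connectivity, without the triangle inequality. Three questions remain.

1. Can the loss in connectivity be removed for all k = o(n), without the assumption of Corollary 1.3?

2. When n is a small multiple of k, can weight 2·OPT buy connectivity αk for some constant α > 1/2?

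3. For large k, can connectivity (1−o(1))k be obtained at weight below a fixed multiple β·OPT with β < 2?
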